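\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Reals}{\mathbb R}
\newcommand{\Pit}{\widetilde\Pi}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Normal}{\operatorname{Normal}}
\newcommand{\eps}{\epsilon}
\newcommand{\sB}{\mathcal B}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Bernstein--von Mises Theory for\\ Bayesian Nonparametric Quasi-Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quasi-likelihood permits Bayesian regression under assumptions on the mean and variance alone, but it does not say how to update the dispersion. Linero (2024) inserts a separate update into the Gibbs sampler and proves a Bernstein--von Mises theorem for the stationary distribution in parametric models of fixed dimension. We extend this theory to nonparametric priors, unknown variance functions, and Bayesian bootstrap updates. For a general prior with contraction rate $\eps$, the stationary distribution is within $O(N\eps^3)$, in total variation, of the quasi-posterior based on the true variance function, and this bound is sharp. A simple adjustment of the update lowers the error to $O_P(\sqrt N\eps^2)$ for sub-Gaussian outcomes, which no method can improve, and also gives calibrated inference for the variance parameters. For parametric models with $P=o(\sqrt N)$ coefficients, all of the updates satisfy a Bernstein--von Mises theorem with error $O_P(P/\sqrt N)$ under four moments. We illustrate the results with Bayesian additive regression trees.
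\end{abstract}

\section{Introduction}

We study Bayesian regression when only the relation between the mean and the variance of the outcome is specified. The quasi-likelihood of Wedderburn (1974) then takes the place of the likelihood for the regression function $r$. It carries no usable information about the dispersion $\phi$ or about parameters $\eta$ of the variance function. Linero (2024) therefore alternates draws of $r$ from the quasi-posterior with draws of $(\phi,\eta)$ from a pseudo-likelihood posterior (PLP) or from a Bayesian bootstrap (BBQ). The two steps are incompatible, so the stationary distribution is defined only implicitly.

The main theorem of Linero (2024) states that this stationary distribution is asymptotically normal with the correct covariance. It assumes that $r(x)=x^\top\beta$ has fixed dimension, that $\eta$ is known, and that the PLP update is used. It gives no rate, and for $\phi$ it gives only consistency. The proof shows that the sampler imitates the \emph{oracle}, the quasi-posterior that uses the true variance function. The method, however, is designed for nonparametric priors such as Bayesian additive regression trees (BART; Chipman et al., 2010), and the recommended update is BBQ, for which the theorem was conjectured.

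This paper determines how well the oracle can be imitated in general. Let $N$ be the sample size and $\eps$ the contraction rate of the prior. Our contributions are as follows.

\begin{enumerate}
\item For any prior satisfying a thickness condition and a complexity condition, and with $\eta$ unknown, the PLP and BBQ samplers contract at rate $\eps$ and are within $O(N\eps^3)$ of the oracle in total variation. A quasi-Poisson example attains this bound, so $\eps=o(N^{-1/3})$ is the exact threshold over this class of priors.
\item We introduce an adjusted bootstrap update. For sub-Gaussian outcomes its error is $O_P(\sqrt N\eps^2)$, which moves the threshold to $\eps=o(N^{-1/4})$, and we prove that no procedure does better. It also satisfies a semiparametric Bernstein--von Mises theorem for $(\phi,\eta)$. Credible intervals for $\phi$ from the original updates can have limiting coverage zero.
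\item For $r(x)=x^\top\beta$ with $P^2/N\to0$, we prove the Bernstein--von Mises theorem for all three updates, with $\eta$ unknown and error $O_P(P/\sqrt N)$. This includes the conjectured extension to BBQ.
\end{enumerate}

\subsection{Notation and Literature Review}

The outcomes $Y_1,\dots,Y_N$ are independent, and the covariates $X_i\in\Reals^P$ and weights $\omega_i$ are nonrandom. We write $r_i=r(X_i)$, $\|r\|_N^2=N^{-1}\sum_ir_i^2$, and $\|r\|_\infty=\max_i|r_i|$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, $\TV$ is the largest difference between the probabilities of an event, and $\E_0$ is expectation over the data.

For known dispersion and fixed dimension, Agnoletto et al.\ (2025) prove asymptotic normality of the quasi-posterior using results of Miller (2021). Hadj-Amar and Jewson (2026) study variable selection with a plug-in dispersion, and Ray et al.\ (2026) study posteriors with a data-driven temperature. These results are parametric and involve no feedback between $r$ and $\phi$. In growing dimension, Katsevich (2023) obtains the rate $P/\sqrt N$ for fully specified canonical generalized linear models, and explains why this dependence on $P$ is tight.

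In nonparametric regression with Gaussian errors and a genuine posterior, de Jonge and van Zanten (2013) prove a Bernstein--von Mises theorem for the error standard deviation. Our adjusted update is a bootstrap version of the overdispersion estimator of Fletcher (2012), which builds on Farrington (1996). Combining posterior draws, an orthogonal estimating function, and the Bayesian bootstrap is the idea behind the posterior corrections of Yiu et al.\ (2023); see Breunig et al.\ (2025) for BART. Those corrections are applied after sampling, whereas ours changes the distribution from which $r$ is drawn. We know of no earlier nonparametric or growing-dimension theory for the stationary distribution of the PLP or BBQ sampler.

\subsection{Outline}

Sections~\ref{sec:model} and~\ref{sec:updates} describe the model and the updates. Section~\ref{sec:theory} states the results, Section~\ref{sec:illus} works through two examples, and Section~\ref{sec:disc} discusses limitations. The assumptions and proofs are in the appendix.

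\section{Quasi-Posteriors With an Unknown Variance Function}
\label{sec:model}

Let $\mu(\cdot)$ be the inverse link function and put $\mu_i=\mu(r_i)$. We collect the variance parameters in $\theta=(\log\phi,\eta)$, which ranges over a compact box $\Theta\subset\Reals^d$. The model is
\[
\E(Y_i)=\mu_i,\qquad \Var(Y_i)=v_\theta(\mu_i)/\omega_i,\qquad v_\theta(t)=V(t)\exp\{\theta^\top b(t)\},
\]
where $V$ and $b$ are known and the first coordinate of $b$ is $1$. The case $d=1$ is $v_\theta=\phi V$, which covers the quasi-binomial, quasi-Poisson, and quasi-gamma models. Taking $V=1$ and $b(t)=(1,\log t)^\top$ gives the quasi-power model $\phi\,t^\eta$.

True values carry a subscript $0$, and $\xi_i=Y_i-\mu_{0i}$. Given a prior $\Pi$, the quasi-posterior is
\[
\Pi_\theta(dr)\propto e^{\ell_\theta(r)}\,\Pi(dr),\qquad
\ell_\theta(r)=\sum_i\omega_i\int_{\mu_{0i}}^{\mu_i}\frac{Y_i-t}{v_\theta(t)}\,dt .
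\]
The lower limits of integration affect only the normalizing constant. We write $\E_\theta$ for expectation over $r\sim\Pi_\theta$. The oracle is $\Pi_{\theta_0}$. The prior may also be defined on objects that determine $r$, such as forests, and the results then apply to those objects.

\section{Inference for the Variance Parameters}
\label{sec:updates}

An update is a distribution $G(d\theta\mid r)$. All three of our updates are built from the convex function
\[
M_p(\theta)=\sum_ip_i\{\theta^\top b(\mu_i)+Z_i^2(\theta)\},\qquad
Z_i^2(\theta)=\frac{\omega_i(Y_i-\mu_i)^2}{v_\theta(\mu_i)},
\]
where $p$ is a probability vector. Up to a term free of $\theta$, this is minus twice a weighted Gaussian log likelihood. Minimizers are taken over $\Theta$, with ties broken by smallest norm. The first two updates are those of Linero (2024), restricted to $\Theta$.

\paragraph{Pseudo-Likelihood Posterior (PLP)}
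Set $p_i=1/N$ and draw $\theta$ from the density proportional to $\pi_\Theta(\theta)\exp\{-NM_p(\theta)/2\}$, where $\pi_\Theta$ is a prior density. For $d=1$ and uniform $\pi_\Theta$, this is the truncated inverse gamma update in Linero's theorem.

\paragraph{Bayesian Bootstrap Quasi-Likelihood (BBQ)}
Draw $p\sim\operatorname{Dirichlet}(1,\dots,1)$ and let $\theta$ minimize $M_p$.

\paragraph{Adjusted Bootstrap Quasi-Likelihood (ABQ)}
Draw $p$ as above and compute the BBQ value $\widetilde\theta$. Then let $\theta$ minimize
\[
M_p(\theta)+\theta^\top A_p(\widetilde\theta),\qquad\text{where}\qquad
A_p(\theta)=\sum_ip_i\,b(\mu_i)\frac{v_\theta'(\mu_i)}{v_\theta(\mu_i)}(Y_i-\mu_i).
\]
For $d=1$ an interior solution has the form of Fletcher's estimator,
\[
\phi=\frac{\sum_ip_i\,\omega_i(Y_i-\mu_i)^2/V(\mu_i)}{1+\sum_ip_i(Y_i-\mu_i)V'(\mu_i)/V(\mu_i)}.
\]
To see the purpose of the adjustment, write $t=\mu(u)$ and $v=v_{\theta_0}$. The ABQ estimating function at $\theta_0$ is
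\[
\psi_i(u)=b(t)\left\{\frac{\omega_i(Y_i-t)^2}{v(t)}-1-\frac{v'(t)}{v(t)}(Y_i-t)\right\},
\]
and
\begin{equation}\label{eq:orth}
\E_0\psi_i(u)=\frac{b(t)}{v(t)}\left\{v(\mu_{0i})-v(t)-v'(t)(\mu_{0i}-t)+\omega_i(\mu_{0i}-t)^2\right\}=O\{(u-r_{0i})^2\}.
\end{equation}
An error in $r$ therefore biases ABQ only to second order. Without the adjustment the bias is generally of first order.

\section{Theoretical Properties}
\label{sec:theory}

As in Linero (2024), one iteration of the sampler has two steps:
\begin{enumerate}
\item[i.] draw $r\sim\Pi_\theta$;
\item[ii.] draw $\theta\sim G(\cdot\mid r)$.
\end{enumerate}
The conditions are listed in Appendix~\ref{sec:assump}. Condition P asks for a smooth model and bounded regression functions, Condition F for a correct mean and variance and four moments, and Condition E for exponential tails. Condition B defines the rate $\eps=\eps_N$ of the prior, and Condition L describes the parametric setting. We first record the analog of Theorem 1 of Linero (2024), which has the same proof.

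\begin{theorem}\label{thm:stat}
Under Condition P, the sampler has a unique stationary distribution for any update $G$. It has the form $\Pit(dr)\,G(d\theta\mid r)$, and its marginals satisfy
\begin{equation}\label{eq:mix}
\Pit=\int\Pi_\theta\,m(d\theta),\qquad m=\int G(\cdot\mid r)\,\Pit(dr).
\end{equation}
\end{theorem}

For the main result, let $J=N^{-1}\sum_ib(\mu_{0i})b(\mu_{0i})^\top$ and
\[
\widehat\theta=\theta_0+J^{-1}\frac1N\sum_i\psi_i(r_{0i}),\qquad
\Sigma_N=J^{-1}\Big\{\frac1N\sum_i\Var\psi_i(r_{0i})\Big\}J^{-1}.
\]
Let $L_N=1$ if the outcomes are sub-Gaussian and $L_N=\log N$ otherwise.

\begin{theorem}\label{thm:main}
Suppose that Conditions P, F, E, and B hold.
\begin{enumerate}
\item[(i)] For PLP, BBQ, and ABQ there is a constant $C$ such that, for large $N$ and with probability at least $1-C/N^2$,
\[
\int\|r-r_0\|_N^2\,d\Pit+\int|\theta-\theta_0|^2\,dm\le C\eps^2
\qquad\text{and}\qquad
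\TV(\Pit,\Pi_{\theta_0})\le CN\eps^3 .
\]
\item[(ii)] For ABQ, $\TV(\Pit,\Pi_{\theta_0})=O_P(\sqrt N\eps^2+L_NN\eps^4)$.
\item[(iii)] For ABQ, if $L_N\sqrt N\eps^2\to0$, then the bounded Lipschitz distance between $\Normal(0,\Sigma_N)$ and the law of $\sqrt N(\theta-\widehat\theta)$ under $m$ tends to zero in probability. The sampling distribution of $\sqrt N(\widehat\theta-\theta_0)$ has the same normal approximation.
\end{enumerate}
\end{theorem}

When the total variation distance vanishes, the sampler inherits every distributional limit of the oracle, including Bernstein--von Mises theorems for functionals of $r$. By (iii), equal-tailed credible intervals for $\phi$ and for the coordinates of $\eta$ have asymptotically nominal coverage, provided the diagonal of $\Sigma_N$ is bounded away from zero.

The next result shows that both rates are sharp.

\begin{theorem}\label{thm:lower}
Let the $X_i$ be distinct and let $\eps\to0$ with $N\eps^2\ge\log N$. There is a constant $c>0$ for which the following statements hold.
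\begin{enumerate}
\item[(i)] In the quasi-Poisson model with $\operatorname{Poisson}(1)$ data, there is a prior satisfying Condition B such that, for both PLP and BBQ,
\[
\Pr\{\TV(\Pit,\Pi_{\theta_0})\ge c\min(1,N\eps^3)\}\to1 .
\]
Moreover, $m(\phi<\phi_0)\to1$ in probability.
\item[(ii)] In the model with identity link, $V=1$, and $\Normal(0,\phi_0)$ data, there is a prior satisfying Condition B such that every probability measure $\widehat\Pi$ computed from the data and the prior satisfies, for large $N$,
\[
\max_{\phi_0\in\{1,\,1+N^{-1/2}\}}\Pr\nolimits_{\phi_0}\{\TV(\widehat\Pi,\Pi_{\theta_0})\ge c\min(1,\sqrt N\eps^2)\}\ge\tfrac14 .
\]
\end{enumerate}
\end{theorem}

These are worst-case statements over priors, and regular parametric models behave better. For $r(x)=x^\top\beta$, let $\widehat\beta$ maximize $\ell_{\theta_0}$ over the set of bounded regression functions in Condition P. When $d=1$ this is the maximum quasi-likelihood estimator, which does not depend on $\phi_0$. Let
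\[
H=\frac1N\sum_i\frac{\omega_i\,\mu'(r_{0i})^2}{v_{\theta_0}(\mu_{0i})}X_iX_i^\top .
\]

\begin{theorem}\label{thm:bvm}
Suppose that Conditions P, F, and L hold, so that $P^2/N\to0$. For PLP, BBQ, and ABQ, the stationary distribution of $\beta$ satisfies
\[
\TV\big\{\Pit,\ \Normal(\widehat\beta,N^{-1}H^{-1})\big\}=O_P(P/\sqrt N),
\]
and $\int|\theta-\theta_0|\,dm=O_P(\sqrt{P/N})$. For any nonrandom nonzero vectors $a=a_N$, the variable $\sqrt N a^\top(\widehat\beta-\beta_0)/(a^\top H^{-1}a)^{1/2}$ is asymptotically standard normal. If $P$ is fixed and the fourth moment bound is weakened to uniform integrability of the $\xi_i^2$, the conclusions hold with $o_P(1)$ in place of the two rates.
\end{theorem}

\begin{remark}
Linero's theorem is an almost sure statement under high-level conditions, and these are not nested with ours. In particular, we require more smoothness and a bound on the leverages, but we do not assume consistency of the moment estimator of $\phi$. Almost sure statements follow from Theorem~\ref{thm:main}(i) and the Borel--Cantelli lemma. For fixed $P$, Condition L implies Condition B with $\eps^2\asymp(\log N)/N$. Under Condition E, all three samplers are then almost surely within $O\{(\log N)^{3/2}/\sqrt N\}$ of the oracle.
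\end{remark}

\begin{remark}\label{rem:two}
The upper bounds use only the fact that $m$ arises by applying $G$ to some mixture of the $\Pi_\theta$. They therefore hold from the second iteration onward, from any starting point. If step i is carried out with total variation error at most $\delta$ from every state, the total variation bounds increase by at most $2\delta$.
\end{remark}

\section{Illustrations}
\label{sec:illus}

\subsection{A Parametric Quasi-Gamma Model}

The adjustment matters even in one dimension. Let the $Y_i$ be standard exponential and fit the quasi-gamma model with $\mu_i=e^\beta$, so that $\phi_0=1$. The Pearson statistic $N^{-1}\sum_i(Y_ie^{-\beta}-1)^2$ has limiting derivative $-2$ at $\beta_0=0$. By Theorem~\ref{thm:bvm}, $\beta$ is approximately $\Normal(\log\bar Y,1/N)$, so it contributes $4$ to the variance of the limiting stationary law of $\sqrt N\phi$ after centering. Independently of this, PLP contributes $2$ and BBQ contributes $\Var\{(Y-1)^2\}=8$.

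The limiting variances are thus $6$ for PLP and $12$ for BBQ. The sampling variance of their common center is $\Var\{(Y-1)^2-2(Y-1)\}=4$, and this is the value that Theorem~\ref{thm:main}(iii) gives for ABQ. The BBQ intervals are too long by a factor of $\sqrt3$.

\subsection{Bayesian Additive Regression Trees}

Let $X_i\in[0,1]^P$, with $P$ at most polynomial in $N$, and let $r$ be a sum of a fixed number $T$ of trees. Each node splits independently with probability $q=(NP)^{-a_0}$, where $a_0\ge3/\alpha$ is fixed and $\alpha$ is the constant in Condition B. The splitting variable is uniform and the cut point is uniform on $\{1/N,\dots,1\}$. The leaf values are independent, with a density that is supported on $[-B/T,B/T]$ and bounded below there. Suppose that $r_0(x)=\sum_{t\le T}f_t(x_{j_t})$, where the $f_t$ are bounded by $B/T$ and H\"older continuous with exponent $s\in(0,1]$. Neither $s$ nor the $j_t$ are known.

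Condition B then holds with $\eps=C\{(\log N)/N\}^{s/(2s+1)}$. For B1, approximate each $f_t$ within $O(k^{-s})$ by a step function with $k\asymp(N/\log N)^{1/(2s+1)}$ nearly equal pieces. The prior probability of these trees, with all leaf values within $k^{-s}$ of their targets, is at least $\{cqk^{-s}/(NP)\}^{Tk}\ge e^{-C'k\log N}$. For B2, condition on the trees and on which interval of length $\eps/T$ contains each leaf value. There are at most $2^{2k+T}(NP)^kN^{k+T}$ such components with $k$ splits in total, each of probability at most $q^k$. Hence
\[
\sum_j\pi_j^\alpha\le(2N)^T\sum_{k\ge0}(4N^2Pq^\alpha)^k\le2(2N)^T\le e^{N\eps^2}.
\]

Under Conditions P, F, and E, all three samplers therefore contract at the rate $\eps$. For $s>1/2$, the ABQ distribution of the whole forest merges with that of the oracle, and Theorem~\ref{thm:main}(iii) applies to $(\phi,\eta)$. For $s=1$ the total variation error is $O_P\{N^{-1/6}(\log N)^{2/3}\}$, while the bound $N\eps^3$ for the other updates does not vanish.

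\section{Discussion}
\label{sec:disc}

Not knowing the variance function costs at least $\sqrt N\eps^2$ in total variation in the worst case, and the ABQ sampler attains this cost for sub-Gaussian outcomes. The incompatibility of its two steps therefore costs nothing in rate. The larger error of PLP and BBQ comes from the first-order dependence of the Pearson statistic on $r$.

We have kept two restrictions of Linero (2024): the parameters are bounded, and the draw of $r$ is exact or nearly so (Remark~\ref{rem:two}). A single backfitting sweep per iteration is not covered. In addition, our tree prior penalizes splits more heavily than the default BART prior, and we do not know whether this is necessary.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Agnoletto, D., Rigon, T., and Dunson, D.~B. (2025). Bayesian inference for generalized linear models via quasi-posteriors. \emph{Biometrika}. arXiv:2311.00820.

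Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22:366--389.

Breunig, C., Liu, R., and Yu, Z. (2025). Robust semiparametric inference for Bayesian additive regression trees. arXiv:2509.24634.

Chipman, H.~A., George, E.~I., and McCulloch, R.~E. (2010). BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.}, 4:266--298.

de Jonge, R. and van Zanten, H. (2013). Semiparametric Bernstein--von Mises for the error standard deviation. \emph{Electron. J. Stat.}, 7:217--243.

Farrington, C.~P. (1996). On assessing goodness of fit of generalized linear models to sparse data. \emph{J. R. Stat. Soc. B}, 58:349--360.

Fletcher, D.~J. (2012). Estimating overdispersion when fitting a generalized linear model to sparse data. \emph{Biometrika}, 99:230--237.

Hadj-Amar, B. and Jewson, J. (2026). Bayesian variable selection with the quasi-posterior. arXiv:2601.12767.

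Kasprzak, M.~J., Giordano, R., and Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992.

Katsevich, A. (2023). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Linero, A.~R. (2024). Bayesian nonparametric quasi likelihood. arXiv:2405.20601.

Miller, J.~W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{J. Mach. Learn. Res.}, 22(168):1--53.

Ray, R., Avella Medina, M., and Rush, C. (2026). Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122.

Walker, S.~G., Lijoi, A., and Pr\"unster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. \emph{Ann. Statist.}, 35:738--746.

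Wedderburn, R.~W.~M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method. \emph{Biometrika}, 61:439--447.

Yiu, A., Fong, E., Holmes, C., and Rousseau, J. (2023). Semiparametric posterior corrections. arXiv:2306.06059.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34:2180--2210.

\endgroup

\appendix

\section{Assumptions}
\label{sec:assump}

The functions $\mu,V,b$, the box $\Theta$, and the constants $B$ and $C_0$ are fixed. The design, the prior, the true parameters, and the laws of the $\xi_i$ may change with $N$.

\paragraph{Condition P}
The prior is supported on $\{\|r\|_\infty\le B\}$. The function $\mu$ is $C^3$ with $\mu'>0$ on $[-B,B]$, and $V>0$ and $b$ are $C^3$ on $\mu([-B,B])$. The weights $\omega_i$ and the density $\pi_\Theta$ take values in $[1/C_0,C_0]$.

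\paragraph{Condition F}
The mean and variance of $Y_i$ are given by the model at $(r_0,\theta_0)$, where $\|r_0\|_\infty\le B$ and $\theta_0\in\Theta$ is at distance at least $1/C_0$ from the boundary. Also $\E_0\xi_i^4\le C_0$ and $J\succeq I/C_0$.

\medskip
The bound on $J$ is automatic when $d=1$. In the quasi-power model it requires the true mean to vary with $i$, which is needed to identify $\eta$.

\paragraph{Condition E}
We have $\E_0e^{|\xi_i|/C_0}\le C_0$. We call the outcomes sub-Gaussian if also $\E_0e^{\xi_i^2/C_0}\le C_0$.

\paragraph{Condition B}
The sequence $\eps\to0$ satisfies $N\eps^2\ge\log N$ and the following.
\begin{itemize}
\item[B1] $\Pi(\|r-r_0\|_N\le\eps)\ge e^{-N\eps^2}$.
\item[B2] $\Pi=\sum_j\pi_j\Pi^j$ is a countable mixture in which $\Pi^j$ is supported on $\{\|r-r^j\|_\infty\le\eps\}$ for some $\|r^j\|_\infty\le B$, and $\sum_j\pi_j^\alpha\le e^{N\eps^2}$.
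\end{itemize}
Here $\alpha>0$ is the constant in \eqref{eq:alpha}, which depends only on the fixed quantities above.

\medskip
Summability conditions such as B2 come from Zhang (2006) and Walker et al.\ (2007). Condition B2 holds for every $\alpha$ if the support of $\Pi$ is covered by $e^{N\eps^2}$ sup-norm balls of radius $\eps$.

\paragraph{Condition L}
We have $r(x)=x^\top\beta$ and $r_0(x)=x^\top\beta_0$, with $P^2/N\to0$. The eigenvalues of $N^{-1}\sum_iX_iX_i^\top$ lie in $[1/C_0,C_0]$, and $\max_i|X_i|^2\le C_0P$. The prior has a density with $\pi(\beta)\le e^{C_0P}\pi(\beta_0)$. On the ball $|\beta-\beta_0|\le1/(C_0\sqrt P)$ the density is positive and $C^2$, and the gradient and Hessian of $\log\pi$ have norm at most $C_0P$.

\section{Theoretical Results}

Throughout, $N$ is large, and $c$, $C$, and the constants in $\lesssim$ depend only on the fixed quantities in Appendix~\ref{sec:assump}. We use three standard facts.

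First, let $\varrho$ be the uniform distribution on pairs $(\nu,\theta)\in\{0,1,2\}^d\times\Theta$. Applying the fundamental theorem of calculus in each coordinate gives, for smooth $F$ with values in any Euclidean space,
\begin{equation}\label{eq:sob}
\sup_\theta\{|F(\theta)|+|\nabla F(\theta)|\}\lesssim\int|\partial^\nu F(\theta)|\,\varrho(d\nu,d\theta).
\end{equation}
Second, consider a density proportional to $e^{-U}$ on a compact convex subset of $\Reals^k$, with $\nabla^2U\succeq\kappa I$ and mode $x^*$. Then
\begin{equation}\label{eq:lc}
\Var f\le\kappa^{-1}\E|\nabla f|^2\qquad\text{and}\qquad\E|x-x^*|^2\le k/\kappa .
\end{equation}
The first bound is the inequality of Brascamp and Lieb (1976). The second follows from $\kappa|x-x^*|^2\le(x-x^*)^\top\nabla U(x)$ and integration by parts. Third, if $\E_p$ denotes expectation over the Dirichlet weights, then
\begin{equation}\label{eq:dir}
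\E_p\Big|\sum_i(p_i-1/N)a_i\Big|^2\le N^{-2}\sum_i|a_i|^2 .
\end{equation}

\subsection{The Stationary Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
For fixed data, $\ell_\theta(r)$ is bounded over $\theta\in\Theta$ and $\|r\|_\infty\le B$. The transition kernel $\Pi_\theta(dr')G(d\theta'\mid r')$ therefore dominates a fixed positive multiple of $\Pi(dr')G(d\theta'\mid r')$. This is Doeblin's condition, so there is a unique stationary distribution. Applying one transition to it gives the stated form and \eqref{eq:mix}.
\end{proof}

By \eqref{eq:mix}, $\int f\,d\Pit\le\sup_\theta\E_\theta f$ for every $f\ge0$, even if $f$ depends on the data. For any event $A$ we also have $\nabla_\theta\Pi_\theta(A)=\E_\theta[\{1_A-\Pi_\theta(A)\}\nabla_\theta\ell_\theta]$. Integrating along the segment from $\theta_0$ to $\theta$, and then over $m$, gives
\begin{equation}\label{eq:transfer}
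\TV(\Pit,\Pi_{\theta_0})\le\sup_\theta\E_\theta|\nabla_\theta\ell_\theta|\cdot\int|\theta-\theta_0|\,dm .
\end{equation}
The next two subsections control these two factors.

\subsection{Uniform Bounds for the Quasi-Posterior}

Put $k_{i\theta}(u)=\omega_i\mu'(u)/v_\theta\{\mu(u)\}$ and $\Delta(r)=N\|r-r_0\|_N^2$. Then $\ell_\theta=W_\theta-D_\theta$, where
\[
W_\theta(r)=\sum_i\xi_i\int_{r_{0i}}^{r_i}k_{i\theta}(u)\,du,\qquad
D_\theta(r)=\sum_i\int_{r_{0i}}^{r_i}\{\mu(u)-\mu_{0i}\}k_{i\theta}(u)\,du .
\]
By Condition P, $D_\theta\ge2a\Delta$ for a constant $a>0$, and $D_\theta+|\nabla_\theta D_\theta|\lesssim\Delta$. Define
\[
W(r,r')=\sup_\theta\big\{|W_\theta(r)-W_\theta(r')|+|\nabla_\theta W_\theta(r)-\nabla_\theta W_\theta(r')|\big\},\qquad W(r)=W(r,r_0).
\]

\begin{lemma}\label{lem:unif}
Under Conditions P, F, E, and B, with probability at least $1-2/N^2$,
\[
\sup_\theta\big\{\E_\theta\Delta+\E_\theta|\nabla_\theta\ell_\theta|+\KL(\Pi_\theta\|\Pi)\big\}\lesssim N\eps^2 .
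\]
\end{lemma}

\begin{proof}
Condition E gives $\E_0e^{t\xi_i}\le e^{Ct^2}$ for $|t|\le c$. Each derivative $\partial^\nu\{W_\theta(r)-W_\theta(r')\}$ is a linear combination of the $\xi_i$ with coefficients $O(|r_i-r_i'|)$. By \eqref{eq:sob} and Jensen's inequality, there are constants $C_1,t_1>0$ such that
\begin{equation}\label{eq:mgf}
\E_0e^{tW(r,r')}\le2\exp(C_1t^2N\|r-r'\|_N^2)\qquad\text{if }t\ge0\text{ and }t\|r-r'\|_\infty\le t_1 .
\end{equation}
The constant in Condition B is
\begin{equation}\label{eq:alpha}
\alpha=\min\{1/2,\ a/(16C_1),\ t_1/(8B)\}.
\end{equation}

\noindent\textbf{Numerator:} Let $\mathcal I=\int e^{2W-a\Delta}d\Pi$ and $\mathcal I_j=\int e^{2W(r,r^j)}\Pi^j(dr)$. On the support of $\Pi^j$ we have $W(r)\le W(r^j)+W(r,r^j)$ and $\Delta(r)\ge\Delta(r^j)/2-N\eps^2$. Since $x\mapsto x^\alpha$ is subadditive,
\[
\mathcal I^\alpha\le e^{\alpha aN\eps^2}\sum_j\pi_j^\alpha\,e^{2\alpha W(r^j)-\alpha a\Delta(r^j)/2}\,\mathcal I_j^\alpha .
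\]
Once $2\eps\le t_1$, \eqref{eq:mgf} gives $\E_0\mathcal I_j\le2e^{4C_1N\eps^2}$. By Cauchy--Schwarz, Jensen's inequality, and \eqref{eq:mgf} with $t=4\alpha$,
\[
\E_0\{e^{2\alpha W(r^j)}\mathcal I_j^\alpha\}\le\{\E_0e^{4\alpha W(r^j)}\}^{1/2}(\E_0\mathcal I_j)^\alpha\le2\exp\{8C_1\alpha^2\Delta(r^j)+4\alpha C_1N\eps^2\}.
\]
Because $8C_1\alpha^2\le\alpha a/2$, B2 implies $\E_0\mathcal I^\alpha\le e^{CN\eps^2}$. By Markov's inequality, $\log\mathcal I\lesssim N\eps^2$ with probability at least $1-e^{-2N\eps^2}\ge1-N^{-2}$.

\smallskip
\noindent\textbf{Denominator:} Let $\Pi'$ be $\Pi$ conditioned on $\Delta\le N\eps^2$. By B1 and Jensen's inequality,
\[
\inf_\theta\log\int e^{\ell_\theta}d\Pi\ge-CN\eps^2-\int W\,d\Pi' .
\]
Jensen's inequality and \eqref{eq:mgf} give $\E_0\exp(\alpha\int W\,d\Pi')\le2e^{CN\eps^2}$. The infimum is therefore at least $-CN\eps^2$, for a larger $C$, with probability at least $1-N^{-2}$.

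\smallskip
\noindent\textbf{Conclusion:} We have $\ell_\theta\le W-2a\Delta$, so on both events $\E_\theta e^{W+a\Delta}\le\mathcal I/\int e^{\ell_\theta}d\Pi\le e^{CN\eps^2}$ for all $\theta$. Hence $\E_\theta(W+a\Delta)\lesssim N\eps^2$. Finally, $|\nabla_\theta\ell_\theta|\lesssim W+\Delta$ and $\KL(\Pi_\theta\|\Pi)=\E_\theta\ell_\theta-\log\int e^{\ell_\theta}d\Pi$.
\end{proof}

\subsection{Expansion of the Updates}

The function $A_p$ is affine, say $A_p(\theta)=A_0+A_1(\theta-\theta_0)$. Let
\[
U=\sum_ip_ib(\mu_i)\{Z_i^2(\theta_0)-1\},\qquad
\widehat J=\sum_ip_ib(\mu_i)b(\mu_i)^\top Z_i^2(\theta_0),
\]
and let $S=S(r,p)$ list the entries of $U$, $\widehat J-J$, $A_0$, and $A_1$. Write $S_0$ for its value at $r=r_0$ and $p_i=1/N$. Each entry of $S_0$ is an average of linear combinations of $\xi_i$ and $\xi_i^2-\E_0\xi_i^2$ with bounded nonrandom coefficients. Under Condition F, $|S_0|=O_P(N^{-1/2})$.

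Up to an additive constant, each entry of $S$ is $\sum_ip_if_i(Y_i,r_i)$ with $|f_i|+|\partial f_i/\partial r_i|\lesssim1+\xi_i^2$. Put $K=1+N^{-1}\sum_i\xi_i^4$. Cauchy--Schwarz and \eqref{eq:dir} give
\begin{equation}\label{eq:S}
\E_p|S|^2\lesssim\sigma^2(r):=|S_0|^2+K\big(\|r-r_0\|_N^2+N^{-1}\big),
\end{equation}
and the same bound holds for $|S|^2$ when $p_i=1/N$.

\begin{lemma}\label{lem:update}
Under Conditions P and F, for all data and all $\|r\|_\infty\le B$, the BBQ and ABQ values satisfy $|\theta-\theta_0|\lesssim|S|$. The PLP update satisfies $\int|\theta-\theta_0|^2G(d\theta\mid r)\lesssim|S|^2+1/N$. In particular, $\int|\theta-\theta_0|^2G(d\theta\mid r)\lesssim\sigma^2(r)$ for all three updates. For ABQ,
\begin{equation}\label{eq:expand}
\theta-\theta_0=J^{-1}\sum_ip_i\psi_i(r_i)+O(|S|^2).
\end{equation}
\end{lemma}

\begin{proof}
Note that $\sum_ip_i\psi_i(r_i)=U-A_0=O(|S|)$. Since $\Theta$ is bounded, all claims are trivial if $|S|$ exceeds a fixed positive constant. We may thus assume that $|S|$ is small, and in particular that $\widehat J\succeq I/(2C_0)$.

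On $\Theta$, $Z_i^2(\theta)$ is within a constant factor of $Z_i^2(\theta_0)$. It follows that
\[
\nabla^2M_p(\theta)=\sum_ip_ib(\mu_i)b(\mu_i)^\top Z_i^2(\theta)\succeq cI ,
\]
and the third derivatives of $M_p$ are $O(\widehat J_{11})=O(1)$. At $\theta_0$, the BBQ objective has gradient $-U$ and the ABQ objective has gradient $-U+A_p(\widetilde\theta)$. Both are $O(|S|)$, so by strong convexity both minimizers are within $O(|S|)$ of $\theta_0$. For PLP, apply the second bound in \eqref{eq:lc} to $e^{-NM_p/2}$. The factor $\pi_\Theta$ changes second moments by at most a constant factor.

Since $|S|$ is small, the ABQ minimizer is interior. Its first-order condition is
\[
0=-U+\widehat J(\theta-\theta_0)+O(|\theta-\theta_0|^2)+A_0+A_1(\widetilde\theta-\theta_0)=J(\theta-\theta_0)-(U-A_0)+O(|S|^2),
\]
which is \eqref{eq:expand}.
\end{proof}

\subsection{The Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
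Let $\zeta_i$ be $\xi_i^21\{|\xi_i|\le8C_0\log N\}$ minus its mean. By Condition E, with probability at least $1-C/N^2$,
\begin{equation}\label{eq:trunc}
\xi_i^2-\E_0\xi_i^2=\zeta_i+O(N^{-4})\qquad\text{for all }i .
\end{equation}
For $|t|\le c/L_N$, the quantity $|t\zeta_i|$ is at most $1+|\xi_i|/(2C_0)$, or $1+\xi_i^2/(2C_0)$ in the sub-Gaussian case. Therefore
\begin{equation}\label{eq:zeta}
\E_0e^{t\zeta_i}\le1+t^2\,\E_0(\zeta_i^2e^{|t\zeta_i|})\le e^{Ct^2},\qquad|t|\le c/L_N,
\end{equation}
and the same bound holds for $\xi_i$.

\smallskip
\noindent\textbf{Part (i):} Chernoff's bound with $t\asymp\{(\log N)/N\}^{1/2}$, together with \eqref{eq:trunc} and \eqref{eq:zeta}, gives $|S_0|^2\lesssim(\log N)/N\le\eps^2$. Markov's inequality for $(K-\E_0K)^4$ gives $K\lesssim1$. Each of these fails with probability $O(N^{-2})$. By Lemma~\ref{lem:unif}, $\int\|r-r_0\|_N^2\,d\Pit\lesssim\eps^2$, and so $\int\sigma^2\,d\Pit\lesssim\eps^2$. Lemma~\ref{lem:update} and \eqref{eq:mix} now give $\int|\theta-\theta_0|^2\,dm\lesssim\eps^2$. The two factors in \eqref{eq:transfer} are thus $O(N\eps^2)$ and $O(\eps)$.

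\smallskip
\noindent\textbf{Part (ii):} At stationarity, $\theta$ is computed from $r\sim\Pit$ and an independent $p$. Put $d_i=\psi_i(r_i)-\psi_i(r_{0i})$ and write
\[
\sum_ip_id_i=\sum_i(p_i-1/N)d_i+\frac1N\sum_i\E_0d_i+\frac1N\sum_i(d_i-\E_0d_i),
\]
where $\E_0$ is taken with $r$ held fixed. We bound the mean absolute value of each term over $(r,p)$.

We have $|d_i|\lesssim(1+\xi_i^2)|r_i-r_{0i}|$ and $|r_i-r_{0i}|\le2B$. By \eqref{eq:dir} and Cauchy--Schwarz, the mean over $p$ for the first term is at most a constant times $N^{-1/2}\{1+N^{-1}\sum_i\xi_i^8\}^{1/4}\|r-r_0\|_N^{1/2}$. This term contributes $O_P(\sqrt{\eps/N})$. By \eqref{eq:orth}, the second term contributes $O_P(\eps^2)$.

For the third term, use \eqref{eq:trunc}. Up to $O(N^{-3})$, each coordinate of $\sum_i(d_i-\E_0d_i)$ is the sum of $\Gamma(r)=\sum_ia_i(r_i)\zeta_i$ and a similar expression in the $\xi_i$, where the $a_i$ are nonrandom functions with $|a_i(u)|\lesssim|u-r_{0i}|$. Take $t=c'/L_N$ with $c'$ small. By \eqref{eq:zeta} and Fubini's theorem, $\mathcal J=\int e^{t|\Gamma|-Ct^2\Delta}\,d\Pi$ has $\E_0\mathcal J\le2$. The variational inequality $\E_\theta f\le\KL(\Pi_\theta\|\Pi)+\log\int e^fd\Pi$ gives, for all $\theta$ at once,
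\[
t\,\E_\theta|\Gamma|\le Ct^2\,\E_\theta\Delta+\KL(\Pi_\theta\|\Pi)+\log\mathcal J .
\]
By Lemma~\ref{lem:unif}, $\sup_\theta\E_\theta|\Gamma|=O_P(L_NN\eps^2)$. The expression in the $\xi_i$ is treated identically, so the third term contributes $O_P(L_N\eps^2)$.

The remainder in \eqref{eq:expand} has mean $O_P(\eps^2)$, by \eqref{eq:S} and part (i). Altogether,
\begin{equation}\label{eq:lin}
\int\E_p\Big|\theta-\theta_0-J^{-1}\sum_ip_i\psi_i(r_{0i})\Big|\,d\Pit=O_P\big(\sqrt{\eps/N}+L_N\eps^2\big).
\end{equation}
The $\psi_i(r_{0i})$ are independent and centered, so \eqref{eq:dir} gives $\E_p|\sum_ip_i\psi_i(r_{0i})|=O_P(N^{-1/2})$. Hence $\int|\theta-\theta_0|\,dm=O_P(N^{-1/2}+L_N\eps^2)$, and \eqref{eq:transfer} proves (ii).

\smallskip
\noindent\textbf{Part (iii):} The right side of \eqref{eq:lin} is now $o_P(N^{-1/2})$. Abbreviate $\psi_i=\psi_i(r_{0i})$ and write $p_i=E_i/(N\bar E)$ with independent standard exponential $E_i$. Up to a negligible term, $\sqrt N(\theta-\widehat\theta)$ equals
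\[
\bar E^{-1}J^{-1}N^{-1/2}\sum_i(E_i-1)(\psi_i-\bar\psi).
\]
The $\psi_i$ have bounded moments of every order. Their sample covariance is therefore $J\Sigma_NJ+o_P(1)$, and $N^{-3/2}\sum_i|\psi_i-\bar\psi|^3=o_P(1)$. Along any subsequence on which the bounded sequence $\Sigma_N$ converges, Lyapunov's theorem applied conditionally on the data gives the first claim. Applied to $N^{-1/2}\sum_i\psi_i$, it gives the second.
\end{proof}

\subsection{Lower Bounds}

Both priors put mass $1/2$ on a constant function and mass $1/2$ on a set $\mathcal C$ of sign perturbations of it. The log odds of $\mathcal C$ vary little with the data but have slope of order $N\eps^2$ in $\lambda=1/\phi$. We take $\omega_i=1$, $B=1$, and $\Theta=[-1,1]$, and let $s_1,\dots,s_N$ be independent uniform signs under the prior. Both priors are supported on $\{\|r-r_0\|_\infty\le\eps\}$, where $r_0=0$, so Condition B holds with one component.

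\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Use the log link and let $\delta=\min(\eps,N^{-1/3})/2$, so that $N^{-1/2}+\delta^2=o(\delta)$. The constant function is $r\equiv\delta$, and on $\mathcal C$ we set $r_i=\delta(1+s_i)$. Averaging over the signs, the log odds of $\mathcal C$ under $\Pi_\theta$ are
\[
\Lambda(\lambda)=\sum_i\log\cosh(\lambda y_i)-\lambda Ne^\delta(\cosh\delta-1),\qquad y_i=\delta Y_i-e^\delta\sinh\delta .
\]
Here $y_i=\delta(Y_i-e^\delta)+O(\delta^3)$ and $N^{-1}\sum_i(Y_i-e^\delta)^2=1+O_P(N^{-1/2}+\delta^2)$. Since $|\log\cosh x-x^2/2|\le x^4/12$, we obtain
\begin{equation}\label{eq:odds}
\Lambda(\lambda)=\tfrac12N\delta^2\lambda(\lambda-e^\delta)+o_P(N\delta^3),
\end{equation}
uniformly in $\lambda\in[e^{-1},e]$. The oracle has $\lambda=1$, so
\[
\Pi_{\theta_0}(\mathcal C)=\tfrac12-\tfrac12\tanh(N\delta^3/4)+o_P(N\delta^3).
\]

We next show that the sampler selects $\lambda\approx e^\delta$. Set $s_i=0$ off $\mathcal C$. Uniformly over the support of the prior, the Pearson statistic is
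\[
\widehat\phi(r)=\frac1N\sum_i(Y_i^2e^{-r_i}-2Y_i+e^{r_i})=1-\delta-\frac\delta N\sum_i(Y_i^2-1)s_i+O_P(N^{-1/2}+\delta^2),
\]
because $\E_0(Y_i-1)^2=\E_0(Y_i^2-1)=1$. In particular $\widehat\phi(r)\to1$ in probability, uniformly in $r$. Under $\Pi_\theta(\cdot\mid\mathcal C)$ the signs are independent with means $\tanh(\lambda y_i)=O\{\delta(1+Y_i)\}$. Hence
\[
\sup_\theta\E_\theta\Big|\frac1N\sum_i(Y_i^2-1)s_i\Big|=O_P(\delta+N^{-1/2}),
\]
and so $\sup_\theta\E_\theta|\log\widehat\phi(r)+\delta|=o_P(\delta)$.

For both updates, $\int|\theta-\log\widehat\phi(r)|\,G(d\theta\mid r)=O_P(N^{-1/2})$ uniformly in $r$. For PLP this follows from \eqref{eq:lc}, since $M_p(\theta)=\theta+\widehat\phi(r)e^{-\theta}$. For BBQ it follows from \eqref{eq:dir}, since $e^\theta$ is the weighted Pearson statistic projected onto $[e^{-1},e]$. Thus $\int|\theta+\delta|\,dm=o_P(\delta)$, which implies $m(\theta<0)\to1$ in probability.

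By \eqref{eq:odds} it also implies $\int|\Lambda|\,dm=o_P(N\delta^3)$, so $\Pit(\mathcal C)=1/2+o_P(N\delta^3)$. Comparing this with $\Pi_{\theta_0}(\mathcal C)$ completes the proof, as $8N\delta^3=\min(1,N\eps^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $\delta=\min(\eps,N^{-1/4})$. The constant function is $r\equiv0$, and on $\mathcal C$ we set $r_i=\delta s_i$. Now $\Lambda(\lambda)=\sum_i\log\cosh(\lambda\delta Y_i)-\lambda N\delta^2/2$. Let $Q_1$ and $Q_2$ be the laws of the data for $\phi_0=1$ and $\phi_0=1+N^{-1/2}$. Under $Q_1$,
\[
\Lambda(1)=O_P(\sqrt N\delta^2+N\delta^4)=O_P(1)\qquad\text{and}\qquad\Lambda'(\lambda)=N\delta^2\{1/2+o_P(1)\},
\]
uniformly for $\lambda$ between $(1+N^{-1/2})^{-1}$ and $1$. The logistic function has derivative bounded below on bounded sets. For some $c>0$, the two oracles therefore assign to $\mathcal C$ probabilities that differ by at least $2c\sqrt N\delta^2$, with $Q_1$-probability at least $0.9$.

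Let $\mathcal E_k$ be the event that $\widehat\Pi$ is at distance at least $c\sqrt N\delta^2$ from the $k$th oracle. Then $Q_1(\mathcal E_1\cup\mathcal E_2)\ge0.9$. Also $\KL(Q_2\|Q_1)\le1/4$, so $\TV(Q_1,Q_2)\le0.36$ by Pinsker's inequality. It follows that $Q_1(\mathcal E_1)+Q_2(\mathcal E_2)\ge0.54$.
\end{proof}

\subsection{Bernstein--von Mises Theorem in Growing Dimension}

We compare densities through a functional inequality on a ball, following Kasprzak et al.\ (2022) and Katsevich (2023). The additional work is to obtain uniformity in $\theta$, and to handle a random Hessian and a possibly nonconcave objective with only four moments.

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
Use the coordinates $h=\sqrt N(\beta-\beta_0)$, always restricted to $\|r\|_\infty\le B$, and let $\nabla$ denote the gradient in $h$. Put $z_i=X_i/\sqrt N$ and $\tau=P/\sqrt N$. Then $r_i-r_{0i}=z_i^\top h$, and Condition L gives
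\[
\Delta\asymp|h|^2,\qquad|z_i|^2\lesssim P/N,\qquad\sum_i|z_i|^4\lesssim\tau^2,\qquad\Big|\sum_ia_iz_i\Big|^2\lesssim\sum_ia_i^2
\]
for any numbers $a_i$. Let $\sB=\{|h|\le R\}$ with $R=\rho\sqrt{N/P}$, where $\rho\le1/C_0$ is a small constant. On $\sB$ we have $|z_i^\top h|\lesssim\rho$, $|\nabla\log\pi|\lesssim\tau$, and $|\nabla^2\log\pi|\lesssim P/N$. Both $R^2/P$ and $R^2/\sqrt N$ tend to infinity.

\smallskip
\noindent\textbf{Concavity on the ball:} Let $\Xi_\theta=\sum_i\xi_ik_{i\theta}'(r_{0i})z_iz_i^\top$. Computing second moments and using \eqref{eq:sob} gives
\begin{equation}\label{eq:mom}
\begin{gathered}
\sup_\theta|\Xi_\theta|=O_P(\tau),\qquad\sum_i(1+|\xi_i|)z_iz_i^\top\preceq\{C+O_P(\tau)\}I,\\
\sup_\theta\{|\nabla\ell_\theta(0)|+|\nabla_\theta\nabla\ell_\theta(0)|\}=O_P(\sqrt P).
\end{gathered}
\end{equation}
Taylor expansion gives
\begin{equation}\label{eq:hess}
-\nabla^2\ell_\theta(h)=\sum_i\mu'(r_{0i})k_{i\theta}(r_{0i})z_iz_i^\top-\Xi_\theta+\sum_iO\{(1+|\xi_i|)|z_i^\top h|\}z_iz_i^\top .
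\end{equation}
The first sum is at least $cI$, and it equals $H$ at $\theta_0$. For small $\rho$, with probability tending to one, both $\ell_\theta$ and $\ell_\theta+\log\pi$ are therefore strongly concave on $\sB$ with a fixed constant, for all $\theta$. We work on this event.

\smallskip
\noindent\textbf{Tails:} The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that $\E\sup_u|\sum_is_if_i(u_i)|\le2\E\sup_u|\sum_is_iu_i|$ for uniform signs $s_i$, a bounded set of vectors $u$, and $1$-Lipschitz $f_i$ with $f_i(0)=0$. After symmetrization, we apply it conditionally on the $\xi_i$ with $u_i=\xi_iz_i^\top h$. This gives
\[
\E_0\sup_{|h|\le t}|\partial^\nu W_\theta(h)|\lesssim t\,\E\Big|\sum_is_i\xi_iz_i\Big|\lesssim t\sqrt P .
\]
By \eqref{eq:sob}, the same bound holds for $W(h)$. Summing over the shells $2^jR\le|h|\le2^{j+1}R$ gives $\sup_{|h|\ge R}W(h)/|h|^2=O_P(\sqrt P/R)=o_P(1)$. With probability tending to one,
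\begin{equation}\label{eq:tail}
\ell_\theta(h)\le-c|h|^2\qquad\text{for all }\theta\text{ and all }|h|\ge R .
\end{equation}
On the cube $[-1,1]^P\subset\sB$ we have $\ell_\theta+\log\{\pi/\pi(\beta_0)\}\ge-O_P(P)$ uniformly. Therefore
\[
\sup_\theta\Pi_\theta(\sB^c)\le e^{O_P(P)}\int_{|h|>R}e^{-c|h|^2}dh\le e^{O_P(P)-cR^2/2}=o_P(1/N).
\]

\smallskip
\noindent\textbf{The variance parameters:} By \eqref{eq:mom} and strong concavity, the mode of $\Pi_\theta$ on $\sB$ is $O_P(\sqrt P)$, uniformly in $\theta$. Using \eqref{eq:lc} on $\sB$ and $|h|^2\lesssim N$ off $\sB$, we get $\sup_\theta\E_\theta|h|^2=O_P(P)$. Hence $\int\sigma^2\,d\Pit=O_P(P/N)$, and Lemma~\ref{lem:update} gives
\begin{equation}\label{eq:thetarate}
\int|\theta-\theta_0|\,dm=O_P(\sqrt{P/N}).
\end{equation}

\smallskip
\noindent\textbf{The score remainder:} Let $h_0=H^{-1}\nabla\ell_{\theta_0}(0)$ and $\gamma=\Normal(h_0,H^{-1})$. Since $|h_0|=O_P(\sqrt P)$, we have $\gamma(\sB^c)=o_P(1/N)$. Integrating \eqref{eq:hess} shows that, on $\sB$,
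\begin{equation}\label{eq:F}
|\nabla\ell_{\theta_0}(h)+H(h-h_0)|^2\lesssim F(h):=|\Xi_{\theta_0}h|^2+\sum_i(1+\xi_i^2)(z_i^\top h)^4 .
\end{equation}
We claim that $F(h_0)=O_P(\tau^2)$. Write $z_i^\top h_0=\sum_jc_{ij}\xi_j$ with $c_{ij}=z_i^\top H^{-1}z_j\,k_{j\theta_0}(r_{0j})$. Then $|c_{ii}|\lesssim P/N$ and $\sum_jc_{ij}^2\lesssim P/N$. The variable $t_i=\sum_{j\ne i}c_{ij}\xi_j$ is independent of $\xi_i$ and has $\E_0t_i^4\lesssim(P/N)^2$, so $\sum_i(1+\xi_i^2)t_i^4=O_P(\tau^2)$. Since $\sum_i\xi_i^6\le(\sum_i\xi_i^4)^{3/2}=O_P(N^{3/2})$,
\[
\sum_i(1+\xi_i^2)c_{ii}^4\xi_i^4=O_P(P^4N^{-5/2})=o_P(\tau^2).
\]
This bounds the second term of $F(h_0)$. For the first, put $k_i'=k_{i\theta_0}'(r_{0i})$ and write
\[
\Xi_{\theta_0}h_0=\sum_ik_i'c_{ii}\xi_i^2z_i+\sum_{i\ne j}k_i'c_{ij}\xi_i\xi_jz_i .
\]
The first sum has squared norm $\lesssim\sum_ic_{ii}^2\xi_i^4=O_P(\tau^2)$. The second has expected squared norm $\lesssim\sum_{i,j}c_{ij}^2|z_i|^2\lesssim\tau^2$. This proves the claim. Gaussian moments now give
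\[
\int F\,d\gamma\lesssim F(h_0)+|\Xi_{\theta_0}|^2+\sum_i(1+\xi_i^2)|z_i|^4=O_P(\tau^2).
\]

\smallskip
\noindent\textbf{Normal approximation:} The $\theta$-derivatives of $\nabla^2\ell_\theta$ have the form $\sum_iO(1+|\xi_i|)z_iz_i^\top$. By \eqref{eq:mom}, uniformly on $\Theta\times\sB$,
\[
|\nabla\ell_\theta(h)-\nabla\ell_{\theta_0}(h)|\le O_P(1)\,|\theta-\theta_0|\,(\sqrt P+|h|).
\]
Let $f_\theta$ and $f$ be the densities of $\Pi_\theta$ and $\gamma$ conditioned on $\sB$. Cauchy--Schwarz and the first bound in \eqref{eq:lc} give, uniformly in $\theta$,
\begin{align*}
\TV(f_\theta,f)^2&\le1-\Big(\int\sqrt{f_\theta f}\Big)^2=\Var_{f_\theta}\sqrt{f/f_\theta}\\
&\lesssim\int|\nabla\log(f_\theta/f)|^2f\le O_P(\tau^2)+O_P(P)\,|\theta-\theta_0|^2 .
\end{align*}
Take square roots, add the two tail probabilities, and integrate over $m$. By \eqref{eq:thetarate}, $\TV(\Pit,\gamma)=O_P(\tau)$.

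It remains to recenter. Since $\ell_{\theta_0}(0)=0$, \eqref{eq:tail} shows that $\widehat h=\sqrt N(\widehat\beta-\beta_0)$ is interior to $\sB$. Strong concavity and \eqref{eq:F} give $|\widehat h-h_0|\lesssim|\nabla\ell_{\theta_0}(h_0)|\lesssim F(h_0)^{1/2}=O_P(\tau)$. Moving the mean of $\gamma$ to $\widehat h$ therefore costs $O_P(\tau)$ in total variation.

The vector $h_0$ has mean zero and covariance $H^{-1}$. For a unit vector $a$, the coefficients of the $\xi_i$ in $a^\top h_0$ are $O(\sqrt{P/N})$. Lindeberg's theorem then gives the asymptotic normality of the contrasts.

\smallskip
\noindent\textbf{Fixed dimension:} Fourth moments were used only to bound $F$ and to prove \eqref{eq:thetarate}. For fixed $P$, second moments give $F(h)\le O_P(1/N)(1+|h|^4)$ directly. If the $\xi_i^2$ are uniformly integrable, then $S_0=o_P(1)$ by the weak law of large numbers. Also $\max_i\xi_i^2=o_P(N)$, so $K/N=o_P(1)$. Thus $\int\sigma^2\,d\Pit\le|S_0|^2+O_P(K/N)=o_P(1)$. Lemma~\ref{lem:update}, whose proof uses no moment assumption, gives $\int|\theta-\theta_0|\,dm=o_P(1)$. The rest of the argument is unchanged.
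\end{proof}

\end{document}
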